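# Multicommodity Flow in High-Capacity Trees: Sharper Counting Lemmas and Simultaneous Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study max-weight integral multicommodity flow in a tree whose capacities are all at least $\mu$. Könemann, Parekh and Pritchard gave approximation ratio $1+4/\mu+O(1/\mu^2)$ for edge capacities, and $1+42/\mu+O(1/\mu^2)$ for arc or vertex capacities. They asked whether $1+O(1/\mu)$ is attainable when arcs and vertices are both capacitated.

For $\mu\ge3$ we obtain ratio $1+2/(\mu-2)$ in each of the three versions. For $\mu\ge9$ we obtain ratio $1+8/(\mu-8)$ with edge, arc and vertex capacities all present, which answers their question. The algorithms are deterministic, run in polynomial time, and are measured against the natural LP.

The edge case follows from the known rounding theorem by a rescaling. The other cases rest on two new counting lemmas, which reduce the additive error of iterated relaxation from 6 to 2 for arcs and for vertices. The lemmas also give ratio $1+2/\mu$ for the arc and vertex covering problems without upper bounds on the flows.

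## 1 Introduction

An instance of *max-weight integral multicommodity flow in trees* (WMFT) consists of a tree $T=(V,E)$, weighted source–sink pairs, and integral capacities. We must send an integral amount of flow between each pair so that the capacities are respected and the total weight is maximum. The capacities may be placed on the edges, on the $2|E|$ directed arcs, or on the vertices. These choices give *edge-WMFT*, *arc-WMFT* and *vertex-WMFT*. In *mixed-WMFT* all three kinds may occur together. Throughout, $\mu$ is the smallest capacity.

Garg, Vazirani and Yannakakis [6] proved that edge-WMFT is APX-hard, and gave a 2-approximation for unit weights. For general weights, Chekuri, Mydlarz and Shepherd [2] obtained ratio 4 for edges and for arcs. Their method gives ratio 5 for vertices [10]. Harb [7] recently improved the ratio for edges to $5/2$.

Könemann, Parekh and Pritchard [10] showed that the approximability of each of the three versions is $1+\Theta(1/\mu)$, unless $\mathsf P=\mathsf{NP}$. Their algorithm first finds an integral flow of at least the LP value that exceeds each capacity by an additive constant. It then removes the excess by solving a covering problem. For edges the constant is 2 and the ratio is $1+4/\mu+6/(\mu^2-\mu)$. For arcs and for vertices the constant is 6, and their proof gives ratio $1+42/(\mu-36)$ when $\mu>36$. For arc and vertex capacities together, they observed that a constant ratio follows from the method of [2], and left ratio $1+O(1/\mu)$ open.

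**Results.** Our first theorem gives one bound for all three versions. An approximation is *LP-relative* if its guarantee holds against the optimum of the natural LP.

**Theorem 1.** *For $\mu\ge3$, each of edge-WMFT, arc-WMFT and vertex-WMFT has a deterministic polynomial-time LP-relative approximation algorithm with ratio*
$$\frac{\mu}{\mu-2}=1+\frac{2}{\mu-2}.$$
*The same holds when edge and vertex capacities are present together.*

The coefficient of $1/\mu$ thus drops from 4 to 2 for edges, and from 42 to 2 for arcs and vertices. Theorem 1 improves on all the weighted ratios quoted above when $\mu\ge4$ for edges, and when $\mu\ge3$ for arcs and vertices. Our second theorem answers the question from [10].

**Theorem 2.** *For $\mu\ge9$, mixed-WMFT has a deterministic polynomial-time LP-relative approximation algorithm with ratio $1+8/(\mu-8)$. If only edges and arcs are capacitated and $\mu\ge6$, the ratio is $1+5/(\mu-5)$.*

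Both theorems follow from a rounding result. A *resource* is an edge, an arc or a vertex, and $a_r\cdot x$ denotes the amount of the flow $x$ that uses resource $r$.

**Theorem 3.** *Given a rational flow $x\ge0$ and rational weights $w$ of arbitrary sign, we can find in polynomial time an integral flow $y$ with $\lfloor x\rfloor\le y\le\lceil x\rceil$ and $w\cdot y\ge w\cdot x$ such that*
$$\lfloor a_r\cdot x\rfloor-s_r\ \le\ a_r\cdot y\ \le\ \lceil a_r\cdot x\rceil+s_r \tag{1}$$
*holds in whichever one of the following two senses we choose:*

*(a) for every edge and every vertex, with $s_r=2$;*

*(b) for every resource, with $s_r=2$ for arcs, $s_r=5$ for edges and $s_r=8$ for vertices.*

To pass from Theorem 3 to a feasible flow, we scale the LP solution down before rounding it, so that no repair is needed afterwards. This step is elementary. It mirrors the treatment of covering in [10], where the requirements are raised before rounding. Combined with the rounding results of [10], it already gives the edge case of Theorem 1, and ratio $\mu/(\mu-6)$ for arcs and for vertices.

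The main work lies in two *counting lemmas*. Each shows that a fractional extreme point has a tight constraint with at most three fractional variables. For arcs and for vertices the previous bound was seven. Our arc lemma also admits constraints that count the paths with a given highest vertex, and this is what makes Theorem 2 possible.

Finally we consider *WMFT-cover*. Here the numbers on the resources are lower bounds on the flow, $\mu$ is the smallest of them, and the weight is minimized.

**Theorem 4.** *For $\mu\ge1$ and no upper bounds on the flow values, arc-WMFT-cover and vertex-WMFT-cover have polynomial-time LP-relative $(1+2/\mu)$-approximation algorithms. Mixed-WMFT-cover has one with ratio $1+8/\mu$.*

Ratio $1+2/\mu$ was known for edges [10]. For arcs and vertices, the lemmas of [10] give $1+6/\mu$.

**Related Work.** Iterated relaxation goes back to Beck and Fiala [1] and Karp et al. [9]. It was developed for network design in [11, 13], following Jain's iterated rounding [8]. Our procedure is a two-sided form of the one in [10]. Counting path ends, and using integrality to find two ends between neighbouring tight constraints, are ideas from [8, 10]. We extend the second idea to signed sums of many constraints. The use of an upward and a downward copy of a tree appears in [4] and [10].

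Other bounds are known when all capacities are equal: $3/2$ for edges [10] and $\max\{2,3-2/\mu\}$ for arcs [12]. Fiorini, Luqué, Pabst and Peis [5] study the transposed problem, in which tree edges are selected subject to budgets on paths. They also scale before rounding, and obtain ratio $\beta/(\beta-1)$ for minimum budget $\beta\ge2$.

### 1.1 Formulation

Let $D$ be the set of commodities. Commodity $d$ has a weight $w_d\ge0$ and a directed path $p_d$ in $T$, which may be a single vertex. Different commodities may have the same path. We also allow an upper bound $u_d\in\mathbb Z_{\ge0}\cup\{\infty\}$ on the flow of $d$; the model of [10] has $u_d=\infty$.

For a resource $r$, the vector $a_r\in\{0,1\}^D$ indicates the commodities whose paths use $r$. An instance gives a positive integer capacity $c_r$ to each resource in some set $R$. Its natural LP is
$$\text{maximize } w\cdot x\quad\text{subject to}\quad 0\le x\le u,\qquad a_r\cdot x\le c_r\quad\forall r\in R. \tag{$\mathcal F$}$$
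We assume that $(\mathcal F)$ has a finite optimum. The feasible integral flows are its integral points.

### 1.2 Overview of Paper

Section 2 describes the rounding procedure and the scaling step. Section 3 proves the counting lemmas and Theorem 1. Section 4 combines the three kinds of capacities and proves Theorem 2. Section 5 treats covering, and Section 6 lists what remains open.

## 2 Framework

Let $S$ be a finite family of *rows* $a_r\in\{0,1\}^D$, indexed by $r\in S$. The following definition isolates the property of extreme points that we use.

**Definition 5.** Let $\emptyset\ne F\subseteq D$ and $B\subseteq S$. The pair $(F,B)$ is *rigid* if

- the rows of $B$, restricted to $F$, form a nonsingular square matrix, and
- there is $\zeta\in(0,1)^F$ such that $\sum_{d\in F}a_r(d)\zeta_d$ is an integer for every $r\in B$.

The family $S$ is *reducible* if, for every rigid pair $(F,B)$, some row of $B$ has at most three ones in $F$.

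**Lemma 6.** *Let $(F,B)$ be rigid. Let $g\in\mathbb Z^F$ be an integer combination of the restricted rows of $B$, with coefficients not all zero. Then $\|g\|_1\ge2$.*

*Proof.* Nonsingularity gives $g\ne0$. If $\|g\|_1=1$, then $g\cdot\zeta=\pm\zeta_d$ for some $d\in F$. This is impossible, because $g\cdot\zeta$ is an integer. ∎

The procedure below takes $x$, $w$ and a reducible family $S$. Write $I_r$ for the interval $[\lfloor a_r\cdot x\rfloor,\lceil a_r\cdot x\rceil]$.

> **Procedure Round**
>
> 1. Set $z=x$ and $L=S$.
> 2. Replace $z$ by an extreme point maximizing $w\cdot z'$ over the polytope
> $$\{z':\ \lfloor z\rfloor\le z'\le\lceil z\rceil,\quad a_r\cdot z'\in I_r\ \ \forall r\in L\}.$$
> 3. Let $F=\{d:z_d\notin\mathbb Z\}$. If $F=\emptyset$, return $y=z$.
> 4. Find $r\in L$ such that $a_r\cdot z$ is an integer and $a_r$ has between one and three ones in $F$. Remove $r$ from $L$ and go to step 2.

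**Property 7.** *If $S$ is reducible, Round terminates in polynomial time.*

*Proof.* The polytope in step 2 contains the current $z$, so it is nonempty. Consider step 4. No bound on a coordinate in $F$ is tight. Since $z$ is extreme, the rows $r\in L$ for which $a_r\cdot z$ is an endpoint of $I_r$ have rank $|F|$ on $F$. Choose $|F|$ of them that are independent on $F$, and call this set $B$.

The endpoints of the intervals $I_r$ are integers. Hence the fractional parts of $z$ show that $(F,B)$ is rigid. By reducibility some row of $B$ has at most three ones in $F$, and by nonsingularity it has at least one. So step 4 succeeds.

At most $|S|+1$ linear programs are solved, and each has integral constraints of polynomial size. ∎

**Property 8.** *The output satisfies $\lfloor x\rfloor\le y\le\lceil x\rceil$ and $w\cdot y\ge w\cdot x$, and*
$$\lfloor a_r\cdot x\rfloor-2\le a_r\cdot y\le\lceil a_r\cdot x\rceil+2\qquad\forall r\in S.$$

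*Proof.* In step 2 the box $[\lfloor z\rfloor,\lceil z\rceil]$ never grows and the objective never decreases. A row that is never removed has $a_r\cdot y\in I_r$.

Suppose that $r$ is removed when $a_r\cdot z=t\in I_r$, and that $a_r$ has $k\le3$ ones in $F$ at that time. Since $t$ is an integer, the fractional parts of these $k$ coordinates sum to an integer $j$ with $1\le j\le k-1$. Each of them ends at its floor or its ceiling, and integral coordinates never change. Therefore $t-j\le a_r\cdot y\le t+k-j$, which gives $|a_r\cdot y-t|\le2$. ∎

### 2.1 From Rounding to Packing

Let $\mu_d$ be the smallest capacity used by commodity $d$, or $\infty$ if there is none. In the next lemma each commodity pays only for its own bottleneck.

**Lemma 9.** *Let $s$ be a positive integer. Suppose that rounding as in Theorem 3 is available with $s_r\le s$ for all $r\in R$. From any rational feasible solution $x^*$ of $(\mathcal F)$ we can compute a feasible integral flow $y$ with*
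$$w\cdot y\ \ge\ \sum_{d\in D}\max\Big\{0,\,1-\frac{s}{\mu_d}\Big\}\,w_dx^*_d .$$
*In particular, if $\mu>s$ there is an LP-relative approximation algorithm with ratio $\mu/(\mu-s)$.*

*Proof.* Put $x_d=\max\{0,1-s/\mu_d\}\,x^*_d$ and round $x$ to $y$. The weight bound is immediate, and $y\le\lceil x^*\rceil\le u$.

Fix $r\in R$. Every commodity $d$ that uses $r$ has $\mu_d\le c_r$. If $c_r\le s$, all such commodities have $x_d=0$, and hence $y_d=0$. If $c_r>s$, then
$$a_r\cdot x\le(1-s/c_r)\,a_r\cdot x^*\le c_r-s .$$
The right side is an integer, so (1) gives $a_r\cdot y\le c_r$.

For the last statement take $x^*$ optimal and use $\mu_d\ge\mu$. ∎

## 3 Vertex-WMFT and Arc-WMFT

Root $T$ at an arbitrary vertex. The *apex* of a path is its vertex nearest the root. For $v\in V$, the *apex row* $b_v\in\{0,1\}^D$ indicates the commodities whose paths have apex $v$. Distinct apex rows have disjoint supports.

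**Lemma 10 (Vertex Counting Lemma).** *The family of all vertex rows and all edge rows is reducible.*

**Lemma 11 (Arc Counting Lemma).** *The family of all arc rows and all apex rows is reducible.*

We prove the lemmas in Sections 3.1 and 3.2, after drawing their first consequences.

*Proof of Theorem 3(a) and Theorem 1.* By Properties 7 and 8, running Round on the family of Lemma 10 proves Theorem 3(a). Running it on the family of Lemma 11 gives (1) with $s_r=2$ for all arcs. In both cases Lemma 9 applies with $s=2$. ∎

The two proofs below have the same plan. We take a rigid pair $(F,B)$ in which every row has at least four ones in $F$. We discard the commodities outside $F$ and restrict all vectors to $F$. Each path receives two *tokens*, so there are $2|F|=2|B|$ tokens in all. We then find more than $2|B|$ of them.

### 3.1 Counting Lemma for Vertex Capacities

*Proof of Lemma 10.* Subdividing an edge turns its row into the row of the new vertex and leaves the old vertex rows unchanged. So we may assume that $B$ is a set of vertices. Suppose that each lies on at least four paths. Then $|B|=|F|\ge4$.

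We first simplify the tree as in [10], without changing the rows of $B$. Every path meets $B$, because the matrix has no zero column. Shorten each path so that it runs from its first to its last vertex in $B$. Replace $T$ by the smallest subtree containing $B$, and suppress all vertices of degree two outside $B$.

Call a vertex *low* if its degree is at most two, and *high* otherwise. Every low vertex now belongs to $B$. A *core* is a connected component of the subgraph induced by the high vertices. A core is *full* if all its vertices belong to $B$.

Place the two tokens of each path at its two ends. A one-vertex path has both tokens at the same vertex. At a high vertex $v$, the number of tokens of each path is given by the vector
$$\eta_v=2a_v-\sum_{e\ni v}a_e .$$
At a low vertex $v$ we sort the tokens into two *slots*.

- For each edge $e$ incident to $v$, the slot $(v,e)$ holds one token of every path that contains $v$ but not $e$. Its contents are described by the vector $a_v-a_e$.
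- A leaf also has an *outer slot*, which holds one token of every path containing the leaf.

A path with zero, one or two ends at $v$ contributes to exactly that many slots of $v$. So the slots partition the tokens at $v$.

Every outer slot holds at least four tokens, by assumption. The next two claims find further tokens.

**Claim 12.** *If both ends of the edge $e=uv$ are low, the slots $(u,e)$ and $(v,e)$ together hold at least two tokens.*

*Proof.* We have $a_u-a_v=(a_u-a_e)-(a_v-a_e)$. Apply Lemma 6 to the left side. ∎

**Claim 13.** *Let $K$ be a full core. There are at least two tokens in total at the vertices of $K$ and in the slots $(u,uv)$ with $u\notin K$ and $v\in K$.*

*Proof.* Choose signs $\sigma_v\in\{-1,1\}$ for $v\in K$ so that adjacent vertices get opposite signs. Let $\partial K$ be the set of edges $uv$ with $u\notin K$ and $v\in K$. Each such $u$ is low, and so it lies in $B$. Thus Lemma 6 applies to
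$$g=\sum_{v\in K}2\sigma_va_v-\sum_{uv\in\partial K}\sigma_va_u .$$
In the sum $\sum_{v\in K}\sigma_v\eta_v$, the rows of the edges inside $K$ cancel. Hence
$$g=\sum_{v\in K}\sigma_v\eta_v-\sum_{uv\in\partial K}\sigma_v(a_u-a_{uv}).$$
By the triangle inequality, the number of tokens in the claim is at least $\|g\|_1\ge2$. ∎

Let $n_1$ and $n_2$ be the numbers of vertices of degree one and two. Let $h$ be the number of high vertices, $h_B$ the number of them in $B$, and $q$ the number of cores. Then $|B|=n_1+n_2+h_B$. The degree sum of a tree gives
$$\sum_{v\text{ high}}(\deg v-2)=n_1-2,$$
and in particular $h\le n_1-2$.

There are $h-q$ edges inside cores. The number of edges with exactly one high end is
$$\sum_{v\text{ high}}\deg v-2(h-q)=n_1-2+2q .$$
Subtracting both counts from the total $n_1+n_2+h-1$ leaves $n_2-q+1$ edges with two low ends. At most $h-h_B$ cores fail to be full.

The outer slots, the slots of Claim 12 and the places counted in Claim 13 are pairwise disjoint. Therefore
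$$\begin{aligned}
2|F|&\ge4n_1+2(n_2-q+1)+2(q-h+h_B)\\
&=2|B|+2(n_1-h)+2\\
&\ge2|B|+6 .
\end{aligned}$$
This contradicts $|F|=|B|$. ∎

The bound three in Lemma 10 cannot be lowered. An example of Cheriyan, Jordán and Ravi [3], reproduced in [10, Fig. 1], is a rigid pair of edge rows in which every row has at least three ones.

### 3.2 Counting Lemma for Arc Capacities

*Proof of Lemma 11.* Suppose that every row of $B$ has at least four ones. If $B$ contained only apex rows, disjointness of their supports would give $|F|\ge4|B|$. So $B$ contains an arc.

Let $T'$ be the smallest subtree containing the edges that underlie the arcs of $B$. Let $\tau$ be its vertex nearest the root. A vertex of $T'$ is a *tip* if it has no child in $T'$, and a *junction* if it has at least two. Write $\lambda$ for the number of tips and $j$ for the number of junctions. Then $j\le\lambda-1$, and $\tau$ is not a tip. By minimality of $T'$, the edge from each tip to its parent carries an arc of $B$.

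**An auxiliary digraph.** Form a digraph $G$ with two nodes $v^\uparrow$ and $v^\downarrow$ for each vertex $v$ of $T'$. It has the following arcs, each associated with a row.

- For each edge of $T'$ from a child $v$ to its parent $u$, there is an arc $v^\uparrow u^\uparrow$ with row $a_{(v,u)}$, and an arc $u^\downarrow v^\downarrow$ with row $a_{(u,v)}$.
- For each junction $v$, there is an arc $v^\uparrow v^\downarrow$ with row $b_v$.

So $G$ has $2|V(T')|$ nodes, $2|V(T')|-2+j$ arcs, and at most two weak components.

The arcs of $G$ whose rows contain a commodity $d$ form a directed path, possibly empty, which we call the *image* of $d$. There are three cases.

1. The apex of $p_d$ is a junction $v$. The image ascends to $v^\uparrow$, crosses to $v^\downarrow$, and descends. The ascent and the descent may be trivial.
2. The apex is not a junction, and $p_d$ uses an edge of $T'$. Within $T'$ the path only ascends or only descends, since a change of direction would occur at a junction. The image lies in one copy of $T'$.
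3. Otherwise the image is empty, and we call $d$ *idle*.

A commodity that is not idle places a *tail token* on the first node of its image and a *head token* on the last node. An idle commodity keeps both of its tokens.

**Clusters.** Let $A$ be the set of arcs of $G$ whose rows belong to $B$. Let $W$ be the set of vertices $v$ of $T$ that are not junctions and whose apex rows belong to $B$. Then $|B|=|A|+|W|$.

The *clusters* are the weak components of $G$ after the arcs of $A$ are deleted. Their number $N$ is at least the number of nodes minus the number of remaining arcs. Thus
$$N\ \ge\ |A|+2-j\ \ge\ |A|+3-\lambda. \tag{2}$$

For a cluster $C$, let $g_C$ be the sum of the rows of the arcs entering $C$ from other clusters, minus the sum of the rows of the arcs leaving $C$ for other clusters. All these arcs lie in $A$. Telescoping along the image of $d$ gives
$$g_C(d)=[\text{the head token of $d$ is in }C]-[\text{the tail token of $d$ is in }C], \tag{3}$$
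and $g_C(d)=0$ if $d$ is idle. Call $C$ *closed* if no arc joins it to another cluster.

For each tip $v$, choose one of $v^\uparrow,v^\downarrow$ whose only incident arc lies in $A$. This node is a cluster by itself, which we call a *tip cluster*. It holds at least four tokens, since every image using its arc begins or ends there. A closed cluster is an entire weak component of $G$, and some weak component properly contains a tip cluster. So at most one cluster is closed.

**The remaining apex rows.** For $v\in W$, put $\pi(v)=v$ if $v$ is a vertex of $T'$ other than a tip. Put $\pi(v)=\tau$ otherwise. Note that $\pi(v)$ is never a tip.

Consider a commodity with apex $v\in W$ that is not idle. It falls under case 2, and we claim that its highest vertex in $T'$ is $\pi(v)$. If $v\in T'$, that vertex is $v$, and $v$ is not a tip because the path uses an edge of $T'$ below $v$. If $v\notin T'$, then $v$ is a proper ancestor of $\tau$ and the path passes through $\tau$. So the commodity has either its head token at $\pi(v)^\uparrow$ or its tail token at $\pi(v)^\downarrow$. We *mark* that token. For an idle commodity with apex $v\in W$, we mark one of its two tokens. Each $v\in W$ thus accounts for at least four marked tokens, and no token is accounted for twice.

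Let $J$ be the multigraph whose vertices are the clusters. For each $v\in W$ it has an edge, possibly a loop, joining the clusters of $\pi(v)^\uparrow$ and $\pi(v)^\downarrow$. We identify this edge with $v$. A component $Q$ of $J$ *owns* the tokens in its clusters, and the tokens of the idle commodities whose apex is an edge of $Q$. No token has two owners. The marked tokens owned by $Q$ are exactly those accounted for by its edges.

**Claim 14.** *A component $Q$ of $J$ with $n$ clusters and $m$ edges owns at least $2n+2m$ tokens, unless $m=0$ and its only cluster is closed.*

*Proof.* The component owns at least $4m$ marked tokens, and this suffices if $m\ge n$. Otherwise $m=n-1$ and $Q$ is a tree. It is then enough to find two unmarked tokens.

Choose signs $\sigma_C\in\{-1,1\}$ for the clusters of $Q$ so that adjacent clusters get opposite signs. For an edge $v$ of $Q$, let $\sigma_v$ be the sign of the cluster containing $\pi(v)^\uparrow$. Define
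$$g=\sum_{C\in V(Q)}\sigma_Cg_C-\sum_{v\in E(Q)}\sigma_vb_v .$$
This is an integer combination of rows of $B$. If $m\ge1$, a row $b_v$ with $v\in W$ has coefficient $\pm1$. If $m=0$, the cluster is not closed, so some row of $A$ has coefficient $\pm1$. In both cases Lemma 6 gives $\|g\|_1\ge2$.

By (3), each token in a cluster of $Q$ contributes $\pm1$ to the coordinate of $g$ belonging to its commodity. Let $d$ have apex $v\in E(Q)$.

- If its marked token is a head token at $\pi(v)^\uparrow$, that token contributes $\sigma_v$.
- If its marked token is a tail token at $\pi(v)^\downarrow$, that token contributes $-(-\sigma_v)=\sigma_v$.
- If $d$ is idle, then $|g(d)|=1$, and $Q$ owns its unmarked token.

In the first two cases the marked token cancels the term $-\sigma_vb_v(d)$. It follows that $\|g\|_1$ is at most the number of unmarked tokens owned by $Q$. This proves the claim. ∎

We now sum over the components of $J$. At most one of them is excepted in Claim 14, and it falls short by at most two tokens. Each of the $\lambda$ tip clusters is isolated in $J$ and owns at least two tokens more than the claim requires. Using (2), we obtain
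$$2|F|\ \ge\ 2N+2|W|-2+2\lambda\ \ge\ 2|A|+2|W|+4\ =\ 2|B|+4 .$$
This contradicts $|F|=|B|$. ∎

## 4 Simultaneous Capacities

We do not prove a counting lemma for arc rows and vertex rows together. Instead we control each vertex through the apex rows of Lemma 11.

*Proof of Theorem 3(b).* Run Round on the family of all arc rows and all apex rows. By Lemma 11 and Property 8, each of these rows satisfies (1) with error 2.

Let $v$ be a vertex with parent $u$. A path that uses the edge $uv$ does so in exactly one direction. A path that contains $v$ either uses $uv$ or has apex $v$, and not both. Hence
$$a_{uv}=a_{(u,v)}+a_{(v,u)},\qquad a_v=a_{(u,v)}+a_{(v,u)}+b_v .$$
At the root $\rho$ we have $a_\rho=b_\rho$.

For real numbers $t_1,\dots,t_k$ we have
$$\sum_i\lceil t_i\rceil\le\Big\lceil\sum_it_i\Big\rceil+k-1,\qquad \sum_i\lfloor t_i\rfloor\ge\Big\lfloor\sum_it_i\Big\rfloor-(k-1).$$
A sum of $k$ controlled rows therefore satisfies (1) with error $2k+(k-1)$. This is 5 for an edge and 8 for a vertex. ∎

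*Proof of Theorem 2.* Apply Lemma 9 with Theorem 3(b). Take $s=8$ in general, and $s=5$ if no vertex is capacitated. ∎

## 5 Approximating WMFT-Cover

The natural LP for WMFT-cover minimizes $w\cdot x$ subject to $x\ge0$ and $a_r\cdot x\ge c_r$ for all $r\in R$. We assume that it is feasible. The argument is essentially that of [10, Thm. 3], with Theorem 3 supplying the rounding.

*Proof of Theorem 4.* Let $s=2$ in the arc and vertex versions, and $s=8$ in the mixed version. Let $x^*$ be an optimal LP solution and put $x=(1+s/\mu)x^*$. For every $r\in R$,
$$a_r\cdot x\ge c_r+sc_r/\mu\ge c_r+s .$$
Apply Theorem 3 to $x$ with weights $-w$, using part (a) for the vertex version and part (b) otherwise. The lower bound in (1) gives $a_r\cdot y\ge c_r$ for all $r\in R$. Moreover $w\cdot y\le w\cdot x=(1+s/\mu)\,w\cdot x^*$. ∎

## 6 Closing Remarks

We have not shown that the coefficient 2 in Theorem 1 is optimal. For a lower bound, take a star with three edges of odd capacity $\mu$ and a unit-weight commodity between each pair of leaves. The LP value is $3\mu/2$ and the integral optimum is $(3\mu-1)/2$. So the best coefficient of $1/\mu$ for an LP-relative algorithm for edge-WMFT lies between $1/3$ and 2.

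Additive error 1 in Theorem 3(a) would give ratio $\mu/(\mu-1)$ by Lemma 9. The example at the end of Section 3.1 shows that this cannot be reached just by lowering the threshold in step 4 of Round.

We do not know whether the constants 5 and 8 for simultaneous capacities can be reduced to 2. For edge-WMFT with $\mu\le3$, our results do not improve on the ratio $5/2$ of [7].

## References

[1] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 3(1):1–8, 1981.

[2] C. Chekuri, M. Mydlarz, and F. B. Shepherd. Multicommodity demand flow in a tree and packing integer programs. *ACM Trans. Algorithms*, 3(3):27, 2007.

[3] J. Cheriyan, T. Jordán, and R. Ravi. On 2-coverings and 2-packings of laminar families. In *Proc. 7th ESA*, pages 510–520, 1999.

[4] T. Erlebach and D. Vukadinović. Path problems in generalized stars, complete graphs, and brick wall graphs. *Discrete Applied Mathematics*, 154:673–683, 2006.

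[5] S. Fiorini, R. Luqué, P. Pabst, and B. Peis. Path-constrained packing on trees. arXiv:2611.21120, 2026.

[6] N. Garg, V. V. Vazirani, and M. Yannakakis. Primal-dual approximation algorithms for integral flow and multicut in trees. *Algorithmica*, 18(1):3–20, 1997.

[7] E. Harb. Improved integrality gap for multicommodity flow on trees. arXiv:2609.07949, 2026.

[8] K. Jain. A factor 2 approximation algorithm for the generalized Steiner network problem. *Combinatorica*, 21(1):39–60, 2001.

[9] R. M. Karp, F. T. Leighton, R. L. Rivest, C. D. Thompson, U. V. Vazirani, and V. V. Vazirani. Global wire routing in two-dimensional arrays. *Algorithmica*, 2:113–129, 1987.

[10] J. Könemann, O. Parekh, and D. Pritchard. Multicommodity flow in trees: Packing via covering and iterated relaxation. *Algorithmica*, 68(3):776–804, 2014. Numbering and constants are quoted from the version of February 7, 2011.

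[11] L. C. Lau, J. Naor, M. R. Salavatipour, and M. Singh. Survivable network design with degree or order constraints. In *Proc. 39th STOC*, pages 651–660, 2007.

[12] B. Peis and A. Wiese. Throughput maximization for periodic packet routing on trees and grids. In *Proc. 8th WAOA*, 2010.

[13] M. Singh and L. C. Lau. Approximating minimum bounded degree spanning trees to within one of optimal. In *Proc. 39th STOC*, pages 661–670, 2007.
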